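# The Geometry of Exact Robust Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust value space of a Robust Markov Decision Process (RMDP) is a polytope for some uncertainty sets and has a curved boundary for others. We show that this distinction decides whether exact planning can be strongly polynomial. Fix any semialgebraic shape for the local uncertainty sets. If all resulting value spaces are polytopes, planning is strongly polynomial for every fixed discount factor, and computation trees of polynomial depth handle all discount factors at once. Otherwise, no strongly polynomial algorithm exists for any fixed discount factor: in the arithmetic model, choosing between two actions of an $S$-state RMDP takes $2^{\Omega(\sqrt S)}$ operations. With two kernels per state the bound rises to $2^{\Omega(S)}$. These lower bounds need no complexity assumption and allow randomization. The argument also rules out strongly polynomial algorithms for Shapley's stochastic games and for second-order cone and semidefinite feasibility.

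## 1 Introduction

One reason to study the space of value functions is to learn what planning algorithms can achieve. For Markov Decision Processes (MDPs) this space is a polytope (Dadashi et al., 2019). Wang et al. (2022) described its robust counterpart through conic hypersurfaces. It remains a polytope under polyhedral $(s,a)$-rectangular uncertainty, while $s$-rectangularity can add an extra region. What these differences mean for algorithms has been unclear.

A central algorithmic question is whether RMDPs can be solved in *strongly polynomial* time, with a number of arithmetic operations independent of the numerical data. At a fixed discount factor, the answer is positive for several polyhedral $(s,a)$-rectangular sets (Asadi et al., 2026a,b; Zhong & Ye, 2026). Linear programming is now also known to be strongly polynomial (OpenAI, 2026). For other uncertainty sets, the negative results we know are reductions from problems whose own complexity is open.

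We answer the question at fixed discount for every semialgebraic shape of local uncertainty:

> Exact planning is strongly polynomial if and only if the robust value spaces are polytopes.

The main contribution is the "only if" direction. Irrational values do not explain it, since our hard problem has a one-bit answer. High algebraic degree is not enough either. A strongly polynomial algorithm may evaluate polynomials of exponential degree, provided it does so only on very long inputs. We exclude this by exhibiting short inputs extremely close to a decision boundary of exponential degree, and by showing that short intermediate numbers force low degree near these inputs. A single curved point of the value space suffices to build such a boundary.

Section 3 treats the polytope case and Section 4 the curved case. The constructions and all proofs are in the Appendix.

## 2 Preliminaries

*Notations.* We write $\Delta_k$ for the probability simplex in $\mathbb R^k$. A *polytope* is a bounded finite union of convex polyhedra. A function is *piecewise linear* if it is a continuous selection from finitely many affine functions. *Semialgebraic* always means definable by polynomial inequalities with rational coefficients. The *size* of a rational number is the least integer $H\ge1$ such that it equals $a/b$ for integers $|a|,|b|\le 2^H$. The *degree* of a univariate rational function is the larger of the degrees of its coprime numerator and denominator.

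### 2.1 Robust Markov Decision Processes

An $s$-rectangular RMDP has $S$ states, rewards $r_{s,a}$, a discount factor $\gamma\in(0,1)$, and a compact set $\mathcal P_s$ of local kernels at each state. Its optimal robust value $V^\star$ is the unique fixed point of

$$(\mathcal Tv)_s=\max_{\pi_s}\min_{P_s\in\mathcal P_s}\sum_a\pi_{s,a}\big(r_{s,a}+\gamma\langle P_{s,a},v\rangle\big).$$

The maximizers at $v=V^\star$ form an optimal policy (Wiesemann et al., 2013).

The robust value space $\mathcal V^{\mathcal P}$ consists of the robust values of all stationary policies. In operator form, the characterization of Wang et al. (2022) reads

$$\mathcal V^{\mathcal P}=\Big\{v\;\Big|\;\min_a\min_{P_s\in\mathcal P_s}\big(r_{s,a}+\gamma\langle P_{s,a},v\rangle\big)\le v_s\le(\mathcal Tv)_s\ \text{ for all }s\Big\}.\tag{1}$$

### 2.2 Shapes of Uncertainty

A *shape* is a nonempty compact semialgebraic set $\mathcal Q\subseteq(\Delta_k)^A$, describing $A$ actions and $k$ successors. An *instance* of $\mathcal Q$ is an RMDP with rational data and two kinds of states.

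- A *nominal* state has one or two actions and no uncertainty.
- A *shaped* state has $A$ actions, a weight $\alpha\in[0,1]$ and distributions $\bar p_a,q_j\in\Delta_S$. Nature chooses $Q\in\mathcal Q$, and action $a$ follows $(1-\alpha)\bar p_a+\alpha\sum_jQ_{aj}q_j$.

Examples include finite scenario sets and $\ell_p$ (rational $p$), $\chi^2$ and Wasserstein balls on prescribed supports. Product shapes give $(s,a)$-rectangularity. The shape is fixed throughout, and constants may depend on it.

We call $\mathcal Q$ **flat** if the robust value space of every instance is a polytope, and **curved** otherwise.

### 2.3 The Arithmetic Model

A strongly polynomial algorithm accesses its input through $+,-,\times,\div$ and comparisons. Its number of steps is polynomial in the number of inputs, and the size of every number it computes is polynomial in the total input size (Tardos, 1986). Rounding and reading off numerators or denominators are not primitive operations.

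For each $S$, such an algorithm unfolds into a *computation tree*. A node loads a rational constant, performs an arithmetic operation, or branches on the sign of a number. No valid input causes a division by zero.

For an integer $c\ge1$, a tree of depth at most $T$ is **$c$-bounded** if, on every valid input of total size $L$, all its numbers have size at most $(L+T)^c$. A strongly polynomial algorithm thus gives $c$-bounded trees of polynomial depth for some fixed $c$. A *randomized* tree is a distribution over such trees that is correct on each input with probability at least $2/3$.

Our lower bounds concern the problem **Optimal Action**: given an instance and a nominal state, return an optimal action at that state.

## 3 The Polytope Case Revisited

We first translate flatness into a property of the local Bellman function

$$F(r,v)=\max_{\pi\in\Delta_A}\min_{Q\in\mathcal Q}\sum_a\pi_a\big(r_a+\langle Q_a,v\rangle\big),\qquad (r,v)\in\mathbb R^{m},\quad m=A+k.$$

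This function is continuous, semialgebraic, monotone and positively homogeneous. Adding a constant to all entries of $r$, or to all entries of $v$, adds that constant to $F$.

**Lemma 1.** *If $\mathcal Q$ is flat, then $F$ is piecewise linear. If $\mathcal Q$ is curved, then $F$ is analytic with nonzero Hessian near some rational point.*

A piecewise linear $F$ turns the RMDP into a turn-based stochastic game, where strategy iteration is strongly polynomial at fixed discount (Hansen et al., 2013). To remove the discount factor from the operation count, we use a halving argument.

**Lemma 2.** *Suppose each input induces a total order on a fixed finite set of candidates, and at most $K$ orders occur. Suppose one procedure compares two candidates, and another either accepts a candidate or returns a better one. Then a computation tree finds an accepted candidate with $O(1+\log K)$ procedure calls.*

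**Theorem 1.** *Let $\mathcal Q$ be flat. Then $V^\star$ and an optimal policy, with entries in a fixed real number field, can be computed*

1. *by a strongly polynomial algorithm, for each fixed rational $\gamma$;*
2. *by $O(1)$-bounded trees of depth $O(S^9)$, when $\gamma$ is part of the input.*

Part 2 counts only operations on the data. It gives no efficient way to construct the trees.

## 4 Exact Planning under Curvature

### 4.1 Short Numbers and Low Degree

A rational function of high degree can take short values at a few points, by interpolation. The next lemma says that it cannot do so along a long arithmetic progression. Nothing is assumed about its coefficients.

**Lemma 3.** *Let $1\le H<K$ be integers and let $g\in\mathbb Q(t)$ have degree at most $K$. If $g(0),g(1),\dots,g(2^{14}K^4)$ are defined and have size at most $H$, then $g$ has degree at most $H$.*

We apply this to the hypersurface $\frac1n\sum_i\sqrt{x_i}=\theta$. Its equation has degree $2^n$ in $\theta$, yet it contains many short rational points, obtained by taking each $x_i$ to be a square. At a typical such point, a shallow bounded tree cannot detect the crossing.

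**Lemma 4.** *Fix $c$ and a nonempty bounded open interval $J\subset(0,\infty)$. Consider rational inputs $(x_1,\dots,x_n,\theta)$ with $\sqrt{x_i},\theta\in J$. Suppose a deterministic or randomized $c$-bounded tree returns the sign of*

$$\frac1n\sum_{i=1}^n\sqrt{x_i}-\theta$$

*whenever this number has absolute value at least $2^{-2^n}$. Then its depth is $2^{\Omega(n)}$.*

### 4.2 Arithmetic from Curvature

The tolerance in Lemma 4 lets us approximate the hard boundary instead of realizing it exactly. At a curved point, a mixed second difference of $F$ is approximately a product. Repeated squaring makes differences between state values doubly exponentially small, and at that scale the approximation is extremely accurate. The inputs are distorted on their way to this scale by a fixed function $h$.

**Lemma 5.** *Fix a curved shape and a rational $\gamma$. There are constants $C,\eta>0$ and a strictly monotone, analytic, semialgebraic function $h:(0,\eta)\to\mathbb R$ with the following property.*

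*Consider a $\{+,-,\times,\div\}$-circuit with $N$ nodes and inputs $1,h(x_0),\dots,h(x_n)$, where the $x_i\in(0,\eta)$ are rational. Suppose its values have absolute value at most $B\ge2$ and its divisors have absolute value at least $1/B$. Let $M$ be a positive integer such that*

$$E:=C(5B^3)^N2^{-2^M}\le \frac1{2B}.$$

*Then one can construct an instance with $O(N+M)$ states for which Optimal Action reveals the sign of the circuit's output whenever its absolute value exceeds $E$. The instance is acyclic apart from absorbing states. Except for the rewards $(1-\gamma)x_i$, its data do not depend on the $x_i$ and belong to a fixed finite set.*

Since $h$ is algebraic, Newton's method undoes the distortion and takes a square root at the same time.

**Lemma 6.** *There is an open interval $J\subset(0,\sqrt\eta)$ such that, for each $i\ge 1$, a circuit with $O(i)$ nodes computes every $u\in J$ from $1$ and $h(u^2)$ with error at most $2^{-2^i}$. Its values and the reciprocals of its divisors are bounded independently of $i$ and $u$.*

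### 4.3 The Lower Bound

Combining these lemmas gives our main result.

**Theorem 2.** *Fix a curved shape, a rational $\gamma\in(0,1)$ and $c$. Every deterministic or randomized $c$-bounded tree that solves Optimal Action on $S$-state instances has depth $2^{\Omega(\sqrt S)}$. Consequently, at any fixed rational discount factor, Optimal Action has a strongly polynomial algorithm if and only if the shape is flat.*

For a shape that produces square roots exactly, Newton's method is unnecessary and the bound improves.

**Theorem 3.** *There is a shape with two actions, three successors and two deterministic kernels for which the bound in Theorem 2 is $2^{\Omega(S)}$. The same bound holds for comparing $V^\star(s)$ with a rational threshold.*

## 5 Discussion

### 5.1 Which Shapes Are Flat

An $(s,a)$-rectangular shape is flat exactly when each factor has a polyhedral convex hull. Indeed, the proof of Lemma 1 recovers the support function of each factor from $F$. In particular, small $\ell_p$ balls with rational $1<p<\infty$ around an interior point of $\Delta_3$ are curved.

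Under $s$-rectangularity, polyhedral sets can be curved too. Let each of two actions have its own pair of successors, with probabilities $(\frac12+d_a,\frac12-d_a)$ and a shared budget $|d_1|+|d_2|\le\rho$, where $0<\rho\le\frac12$. This is an $s$-rectangular $\ell_1$ or $\ell_\infty$ ball on prescribed supports. For $x,y>0$,

$$F\big(0,(x,-x,y,-y)\big)=-2\rho\min_\pi\max(\pi_1x,\pi_2y)=-\frac{2\rho xy}{x+y},$$

so Theorem 2 applies.

The need for stochastic policies is not itself the obstacle. Suppose nature chooses a bijection between two actions and two successors. The objective is then affine in $\pi_1$ on each side of $\frac12$. The shape is therefore flat, although the uniform action can be uniquely optimal.

### 5.2 The Turing Model

Theorem 2 does not exclude polynomial-time algorithms that inspect the bits of their input. However, the same geometric line appears in that model. Recall that PosSLP asks whether the integer computed from $1$ by a given $\{+,-,\times\}$-circuit is positive (Allender et al., 2009).

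**Corollary 1.** *For a flat shape, Optimal Action is solvable in polynomial time, even with $\gamma$ in the input. For a curved shape, it is PosSLP-hard at every fixed rational $\gamma$.*

### 5.3 Beyond RMDPs

Lemma 4 also limits how far the strong polynomiality of linear programming can extend.

**Corollary 2.** *In the model of Section 2.3, there is no strongly polynomial algorithm for second-order cone feasibility, for semidefinite feasibility, or for comparing the value of a fixed-discount Shapley game with a threshold.*

## 6 Related Works

The geometry of value functions was developed by Dadashi et al. (2019) and extended to RMDPs by Wang et al. (2022), whose characterization is our starting point. Strong polynomiality at fixed discount is due to Ye (2011) for MDPs and to Hansen et al. (2013) for turn-based games. Asadi et al. (2026a,b) and Zhong & Ye (2026) treat polyhedral RMDPs, including sets of growing dimension, and Asadi et al. (2026b) give hardness results for $\ell_p$ sets. Part 1 of Theorem 1 is a short consequence of this line of work. The halving argument in Part 2 follows the approach of Fredman (1976) and Grigoriev (2000).

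Etessami & Yannakakis (2008, 2010) reduced sums of square roots to concurrent games, and the gadget for Theorem 3 is a variant of theirs. The use of Newton's method for such sums goes back to Tiwari (1992). Simulating multiplication by Taylor expansion at a tiny scale is an idea used by Miltzow & Schmiermann (2021) for continuous constraint problems.

Degree lower bounds are classical in Koiran's weak model, which restricts degrees by definition (Koiran, 1997; Cucker et al., 1994). Strong polynomiality restricts only the sizes of numbers, and Lemmas 3 and 4 bridge this difference. Lemma 3 uses the determinant method of Bombieri & Pila (1989).

## 7 Conclusion and Future Work

For every semialgebraic shape of uncertainty, the geometry of the robust value space decides whether exact planning at fixed discount is strongly polynomial. It also separates polynomial time from PosSLP-hardness.

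We have not obtained a strongly polynomial algorithm for flat shapes when $\gamma$ is part of the input. That problem contains the corresponding question for turn-based stochastic games. Theorem 1 shows that no lower bound on computation trees can settle it negatively. It also remains open whether every curved shape requires $2^{\Omega(S)}$ operations.

## A Details of the RMDPs

Unless stated otherwise, rewards are zero and nominal states have one action. The value of a state means its optimal robust value.

**Evaluation states.** Put $G=F/2$, so that $G(w+b\mathbf 1)=G(w)+b$. Given states $s_1,\dots,s_m$, take a shaped state with $\alpha=\frac12$ in which $\bar p_a$ is concentrated on $s_a$ and $q_j$ on $s_{A+j}$. Its value is

$$\gamma\,G\big(V^\star(s_1),\dots,V^\star(s_m)\big).$$

**Signals and sums.** A *signal* is an ordered pair of states $(s,s')$, which we identify with the number $\sigma=V^\star(s)-V^\star(s')$. Swapping the states negates it. Two absorbing states with rewards $(1-\gamma)x$ and $0$ give the signal $x$.

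Let $\sigma=(s,s')$ and $\tau=(t,t')$ be signals. A state moving uniformly to $s$ or $t$, paired with a state moving uniformly to $s'$ or $t'$, gives

$$\sigma\oplus\tau=\gamma(\sigma+\tau)/2.$$

**Products.** Let $w$ be a rational point near which $G$ is analytic with nonzero Hessian. A nonzero quadratic form cannot vanish on the whole unit cube. Hence there is a rational $e\in[0,1]^m$ such that $f(z)=G(w+ze)$ has $f''(0)\ne0$.

For $\xi,\xi'\in\{0,1\}$ and $i\le m$, create a nominal state with reward $w_i$ that moves to $s,s',t,t'$ with respective probabilities

$$\frac{\xi e_i}2,\qquad\frac{1-\xi e_i}2,\qquad\frac{\xi'e_i}2,\qquad\frac{1-\xi'e_i}2.$$

Its value is $w_i+b+\gamma e_i(\xi\sigma+\xi'\tau)/2$, where $b=\gamma(V^\star(s')+V^\star(t'))/2$. An evaluation state on these $m$ states has value

$$\gamma b+\gamma f\big(\gamma(\xi\sigma+\xi'\tau)/2\big).$$

Add one state moving uniformly to the evaluation states for $(1,1)$ and $(0,0)$, and another moving uniformly to those for $(1,0)$ and $(0,1)$. Order them according to the sign of $f''(0)$. They form the signal

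$$\sigma\otimes\tau=\operatorname{sign}(f''(0))\,\frac{\gamma^2}{2}\int_0^{\gamma\sigma/2}\!\!\int_0^{\gamma\tau/2}f''(y+z)\,dz\,dy,\tag{2}$$

provided $\sigma$ and $\tau$ are small enough that $f$ is analytic on the range of integration.

**The two-kernel shape.** The first kernel sends actions $1,2$ to successors $1,3$. The second sends them to successors $3,2$. Suppose $\alpha=1$ and the successors have values $v_1,v_2,0$ with $v_1,v_2>0$. Then the shaped state has value

$$\gamma\max_\pi\min(\pi_1v_1,\pi_2v_2)=\frac{\gamma v_1v_2}{v_1+v_2}.\tag{3}$$

## B Proofs

### Proof of Lemma 1

A semialgebraic function is analytic on a dense open set with finitely many connected components (Bochnak et al., 1998). There are two cases.

Suppose the Hessian of $F$ vanishes on this set. Then $F$ is affine on each component, and hence piecewise linear by continuity. Setting $r_a=0$ and $r_{a'}=-2\|v\|_\infty$ for $a'\ne a$ gives $F(r,v)=\min_Q\langle Q_a,v\rangle$. This function is therefore piecewise linear too. Both bounds in (1) are then piecewise linear in $v$, so every robust value space is a bounded finite union of polyhedra. The shape is flat.

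Otherwise, $F$ is analytic with nonzero Hessian on some open set, which contains a rational point. By homogeneity, there is such an open set inside $[-1,1]^m$. Take $m$ absorbing states, each with two actions of rewards $\pm(1-\gamma)$, and an evaluation state on them. The value space projects onto $[-1,1]^m$, and its highest point above $w$ has height $\gamma G(w)$.

If this space were a polytope, each highest point would lie on one of finitely many nonvertical hyperplanes. Then $G$ would be piecewise linear on the cube, a contradiction. The shape is curved. ∎

### Proof of Lemma 2

Maintain the set of orders consistent with all answers so far. It always contains the true order. If some pair of candidates is ranked each way by at least a quarter of these orders, compare that pair.

Otherwise, each pair has a ranking shared by more than three quarters of the orders. Any three such rankings hold together in some order, so they are transitive. Submit the top candidate to the second procedure. Either it is accepted, or the better candidate returned is consistent with fewer than a quarter of the orders.

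Each nonfinal call thus removes at least a quarter of the orders. The choice of call depends only on earlier answers, so it can be built into the tree. ∎

### Proof of Theorem 1

A piecewise linear function on $\mathbb R^m$ is a maximum of minima of the affine functions with which it agrees on open sets (Ovchinnikov, 2002). By homogeneity, monotonicity and the translation property, each such piece of $F$ has the form $\langle\pi,r\rangle+\langle p,v\rangle$ with $\pi\in\Delta_A$ and $p\in\Delta_k$. Hence

$$(\mathcal Tv)_s=\max_i\min_j\big(r'_{sij}+\gamma\langle p'_{sij},v\rangle\big),\qquad p'_{sij}\in\Delta_S,\tag{4}$$

with $O(1)$ index pairs per state. The new data are polynomials of bounded degree in the original data.

The coefficients of the pieces are derivatives of $F$ at rational points, so they lie in a fixed real number field $\mathbb F$. We store elements of $\mathbb F$ by their rational coordinates. A field operation costs $O(1)$ rational operations. So does a sign test, by quantifier elimination applied once to this fixed field.

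Once $V^\star$ is known, an optimal mixed action at each shaped state is obtained as follows. Find a full-dimensional linearity region of $F$ whose closure contains the relevant argument. The vector $\pi$ of that region is the gradient in $r$, so it is a maximizer in the interior. By continuity it remains a maximizer on the closure.

*Part 1.* Let $\lambda=(1+\gamma)/2$, so that $\lambda^2\ge\gamma$. Build a turn-based game with discount $\lambda$. At $s$, the maximizer moves to some $(s,i)$ with reward zero. There the minimizer chooses $j$, and the reward is $r'_{sij}/\lambda$. The game then follows $p'_{sij}$ with probability $\gamma/\lambda^2$ and otherwise enters an absorbing state of value zero.

The values at the original states are the fixed point of (4). Strategy iteration solves this game in strongly polynomial time (Hansen et al., 2013).

*Part 2.* A pair $(\mu,\nu)$ of stationary choices in (4) has a value $v^{\mu,\nu}$. Gaussian elimination computes it in $O(S^3)$ operations on numbers of polynomial size. Put

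$$Z(\mu,\nu)=\sum_sv_s^{\mu,\nu},\qquad Z(\mu)=\min_\nu Z(\mu,\nu).$$

Each $Z(\mu,\nu)$ is a ratio of polynomials of degree $O(S)$ in the $O(S^2)$ inputs, with positive denominator. All comparisons between these quantities are therefore determined by the signs of $2^{O(S)}$ polynomials.

A family of $M$ polynomials of degree at most $D$ in $N$ variables has at most $(O(MD))^N$ sign patterns (Pollack & Roy, 1993). Breaking ties in a fixed way, we obtain at most $2^{O(S^3)}$ orders on the $\mu$'s. The same bound holds for the orders on the $\nu$'s at any fixed $\mu$.

For fixed $\mu$, a policy improvement step either certifies that $\nu$ is a best response or strictly decreases $Z(\mu,\nu)$. By Lemma 2, the best-response value $v^\mu$ can be computed with $O(S^6)$ operations.

If $\mathcal Tv^\mu=v^\mu$, we accept $\mu$. Otherwise a greedy choice $\mu'$ satisfies $v^{\mu'}\ge\mathcal Tv^\mu\ge v^\mu$, and so $Z(\mu')>Z(\mu)$. A second application of Lemma 2 gives $O(S^9)$ operations in total. Every evaluation starts from the original data, so all numbers have polynomial size. ∎

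### Proof of Lemma 3

Assume $g\ne0$, and put $d=H+1\le K$, $W=2K$ and $R=64W^2$.

The function $g$ has at most $2K$ complex zeros and poles. Each is within distance $8KR$ of at most $4096K^3+1$ integers. Hence some integer in $[0,2^{14}K^4-W]$ is farther than $8KR$ from all of them. Translate this integer to $0$. Factoring $g$ gives, for complex $|t|\le R$,

$$|g(t)|\le|g(0)|\left(\frac{1+1/(8K)}{1-1/(8K)}\right)^K\le2^{d}.$$

Let $\varphi_1,\dots,\varphi_{2d}$ be the functions $t^i$ and $t^ig(t)$ for $0\le i<d$. For any integers $t_1,\dots,t_{2d}\in[0,W]$, consider

$$\Phi(z)=\det\big(\varphi_i(zt_j)\big)_{i,j}.$$

This function is analytic for $|z|\le R/W$, where

$$|\Phi(z)|\le(2d)!\,R^{d(d-1)}2^{d^2}.$$

Expand each $\varphi_i$ in its Taylor series. Terms in which two rows use the same exponent vanish. Thus $\Phi$ vanishes at $0$ to order at least $0+1+\dots+(2d-1)=d(2d-1)$. The Schwarz lemma and $(2d)!\le2^{2d^2}$ give

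$$|\Phi(1)|\le(W/R)^{d(2d-1)}R^{d(d-1)}2^{3d^2}\le(W^2/R)^{d^2}2^{3d^2}=2^{-3d^2}.$$

On the other hand, multiplying $\Phi(1)$ by the denominators of the $g(t_j)$ gives an integer. Their product is at most $2^{2dH}<2^{3d^2}$, so $\Phi(1)=0$.

All maximal minors therefore vanish, and the $\varphi_i$ are linearly dependent on $\{0,\dots,W\}$. That is, there are polynomials $a,b$ of degree at most $H$, not both zero, with $a+bg=0$ at these points.

Write $g=p/q$ in lowest terms. The polynomial $aq+bp$ has degree at most $H+K$ and at least $2K+1$ zeros, so it is zero. Hence $b\ne0$, and $g=-a/b$ has degree at most $H$. ∎

### Proof of Lemma 4

Let $T$ bound the depth. We may assume that $T\ge n$ and that $n$ is large. First consider one deterministic $c$-bounded tree, with no assumption on its correctness.

**Step 1: a generic boundary point.** Apply the usual rules for fractions, without cancellation, along the tree. Every number in the tree becomes a formal quotient $p/q$, where $p,q\in\mathbb Q[x,\theta]$ have degree at most $2^T$. On any input for which that number is computed, $q\neq0$ and the number equals $p/q$.

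Define

$$\beta(u)=\Big(u_1^2,\dots,u_n^2,\ \frac1n\sum_iu_i\Big).$$

For $\omega\in\{\pm1\}^n$, let $\omega u$ denote the entrywise product. Collect the nonzero polynomials in $u$ among the following:

- $p(\beta(\omega u))$ and $q(\beta(\omega u))$, for all quotients in the tree and all $\omega$;
- $\sum_i(\omega_i-\omega_i')u_i$, for all $\omega\ne\omega'$.

The tree has at most $3^{T+1}$ nodes, so the product of these polynomials has degree $2^{O(T)}$.

Choose each $u_i$ independently from $2^{O(T)}$ equally spaced rationals in a fixed closed subinterval of $J$. By the Schwartz–Zippel lemma, this grid can be chosen, independently of the tree, so that the product is nonzero at $u$ with probability at least $9/10$. Fix such a $u$ and put $(x,\theta)=\beta(u)$.

This input has total size $O(nT)$. All numbers in its run therefore have size at most an integer $H_0=T^{O(c)}$.

**Step 2: stability of nonzero numbers.** Put $B=2^{H_0}$. Every nonzero number in the run has absolute value in $[1/B,B]$. If the operands of an operation change by at most $e\le1/(2B)$, then

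$$\text{its result changes by at most }4B^3e.\tag{5}$$

Indeed, the bounds for a sum, a product and a quotient are $2e$, $3Be$ and $4B^3e$.

Put $\delta=(4B^3)^{-T-1}$. Replace $\theta$ by any rational $\theta'$ with $|\theta'-\theta|\le\delta$, which is still a valid input. As long as the two runs follow the same path, every number that was nonzero keeps its sign.

**Step 3: stability of zeros.** Put $K=2^T$ and $N=2^{14}K^4$. The inputs $(x,\theta+\delta j/N)$ for $0\le j\le N$ have total size $O(nT+TH_0)$. All numbers in their runs have size at most an integer $H_1=T^{O(c^2)}$, which we take to be at least $\log_2(1/\delta)$. Neither $\delta$ nor $H_1$ depends on the tree or on $u$.

Suppose $H_1<2^n$. We show by induction along the path that all rational $\theta'$ with $|\theta'-\theta|\le\delta$ follow the path of $\theta$. By Step 2, we need only consider a test of a quotient $p/q$ that is zero at $(x,\theta)$.

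Since $p(\beta(u))=0$, the choice of $u$ implies that $p\circ\beta$ is identically zero. Since $q(\beta(u))\ne0$, the polynomial $q\circ\beta$ is not identically zero, and hence $q(\beta(\omega u))\ne0$ for every $\omega$. The univariate rational function

$$g(t)=p(x,t)/q(x,t)$$

therefore vanishes at the $2^n$ distinct points $\frac1n\sum_i\omega_iu_i$.

By the induction hypothesis, all inputs $(x,\theta+\delta j/N)$ reach this test. Lemma 3, applied to $j\mapsto g(\theta+\delta j/N)$, gives $\deg g\le H_1<2^n$. Thus $g$ is identically zero, and the test has the same outcome for every $\theta'$. This completes the induction.

**Step 4: conclusion.** If $H_1<2^n$, the tree gives the same answer on $(x,\theta-\delta)$ and $(x,\theta+\delta)$. The correct answers differ, and both inputs satisfy the promise because $\delta>2^{-2^n}$.

Now choose $u$ and the sign of the perturbation at random. Every deterministic tree succeeds with probability at most $\frac1{10}+\frac9{20}<\frac23$. The same bound holds for any distribution over trees. A correct tree must therefore have $T^{O(c^2)}\ge2^n$. ∎

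### Proof of Lemma 5

Use the constructions of Appendix A at the point given by Lemma 1. Put $\kappa=\gamma^4|f''(0)|/8$. Choose a rational $0<\eta\le1/(4\kappa)$ such that $f$ is analytic near $[-\eta,\eta]$ and $f''/f''(0)\in[\frac12,2]$ on this interval.

For $|\sigma|,|\tau|\le\eta$, equation (2) gives

$$\sigma\otimes\tau=\kappa\sigma\tau\chi,\qquad \chi\in[\tfrac12,2],\qquad \chi=1+O(|\sigma|+|\tau|).\tag{6}$$

In particular, $|\sigma\otimes\tau|\le\min(|\sigma|,|\tau|)$. Also $|\sigma\oplus\tau|\le\max(|\sigma|,|\tau|)$.

**A tiny signal.** Start from the signal $\eta$ and apply $\sigma\mapsto\sigma\otimes\sigma$ a total of $M$ times. Since $2\kappa(\sigma\otimes\sigma)\le(2\kappa\sigma)^2$, the resulting signal $\varepsilon$ satisfies

$$0<2\kappa\varepsilon\le2^{-2^M}.$$

**Inputs.** We represent a number as a ratio $a/b$ of two signals with $|a|,|b|\le\varepsilon$ and $b\ne0$. The number $1$ is $\varepsilon/\varepsilon$. For $x\in(0,\eta)$, integrating (2) in $y$ gives

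$$\frac{x\otimes\varepsilon}{\eta\otimes\varepsilon}=h(x)+O(\varepsilon),\qquad h(x):=\frac{f'(\gamma x/2)-f'(0)}{f'(\gamma\eta/2)-f'(0)}.$$

The function $h$ is analytic and semialgebraic. It is strictly monotone because $f''$ does not vanish.

**Operations.** Negation swaps the states of the numerator. The product, quotient and sum of $a/b$ and $a'/b'$ are represented by

$$\frac{a\otimes a'}{b\otimes b'},\qquad\frac{a\otimes b'}{b\otimes a'},\qquad\frac{(a\otimes b')\oplus(a'\otimes b)}{(b\otimes b')\oplus0}.$$

Each construction uses $O(1)$ states and keeps all signals within $[-\varepsilon,\varepsilon]$. The factors $\kappa$ and $\gamma/2$ cancel in each ratio.

Suppose the represented operands are within $e\le1/(2B)$ of their values in the circuit. A represented divisor is then nonzero. By (6), the new ratio differs by $O(B^2\varepsilon)$ from the exact operation on the represented operands. By the estimate (5), its total error is at most $4B^3e+O(B^2\varepsilon)$.

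Induction over the nodes bounds all errors by $C(5B^3)^N2^{-2^M}=E$, for a suitable constant $C$. The assumption $E\le1/(2B)$ justifies each step of the induction.

**Output.** Let $a/b$ represent the output. By (6), the signal $a\otimes b$ has the sign of $a/b$. Add a nominal state whose two actions lead to the two states of this signal. If the circuit's output has absolute value greater than $E$, the optimal action there is unique and reveals its sign. The remaining claims are immediate from the construction. ∎

### Proof of Lemma 6

The graph of $u\mapsto h(u^2)$ is semialgebraic and has empty interior. Hence some nonzero $\Psi\in\mathbb Q[U,Y]$ satisfies $\Psi(u,h(u^2))=0$ on an open interval. Among all such polynomials and intervals, choose a pair with least degree in $U$.

This degree is positive because $h$ is strictly monotone. By minimality, $\partial_U\Psi$ does not vanish on the whole arc. So there is a rational $u_0$ in the interval with $\partial_U\Psi(u_0,h(u_0^2))\ne0$.

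For $y=h(u^2)$, define

$$U_0=u_0,\qquad U_{i+1}=U_i-\frac{\Psi(U_i,y)}{\partial_U\Psi(U_i,y)}.$$

When $u$ and $U_i$ lie in a small neighborhood of $u_0$, the divisor is bounded away from zero. Taylor's theorem then gives $|U_{i+1}-u|\le C_1|U_i-u|^2$ for a constant $C_1\ge1$.

Take $J$ centered at $u_0$ with radius at most $1/(2C_1)$, and small enough that the interval of twice its radius lies in this neighborhood. Induction gives $|U_i-u|\le|u_0-u|$ and $C_1|U_i-u|\le2^{-2^i}$. Each iteration uses $O(1)$ nodes, and the finitely many rational constants are built from $1$. ∎

### Proof of Theorem 2

Take $J$ from Lemma 6. Given an input $(x_1,\dots,x_n,\theta)$ of Lemma 4, put $x_0=\theta^2$.

Apply Lemma 6 with $i=2n$ to each $h(x_j)$, and combine the results by additions and subtractions. This gives a circuit with $N=O(n^2)$ nodes and $B=O(n)$ whose output is within $2n\,2^{-2^{2n}}$ of

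$$\sum_{j=1}^n\sqrt{x_j}-n\theta.$$

Apply Lemma 5 with $M=2n$. For large $n$ we have $E\le1/(2B)$, and the two errors together are below $2^{-2^n}$. Optimal Action on the resulting instance therefore solves the problem of Lemma 4.

The instance has $O(n^2)$ states. Given $S$, we take $n=\Theta(\sqrt S)$ and add isolated states as needed. The data are obtained with $n^{O(1)}$ operations, and an input of total size $L$ gives an instance of total size $O(L)+n^{O(1)}$.

A $c$-bounded tree of depth $T$ for Optimal Action thus yields an $O(c)$-bounded tree of depth $T+n^{O(1)}$ for the problem of Lemma 4. Hence $T\ge2^{\Omega(n)}=2^{\Omega(\sqrt S)}$. The equivalence follows by combining this with Theorem 1. ∎

### Proof of Theorem 3

Use the two-kernel shape. For $x\in(1,1+2\gamma)$, put

$$b=\frac{x-1}{2\gamma},\qquad t_\pm=\frac{(\sqrt x\pm1)^2}{2}.$$

Then $t_++t_-=x+1$, $t_+t_-=\gamma^2b^2$ and $0<b<1<t_+$.

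Create a shaped state with $\alpha=1$. Its second and third successors are absorbing, with values $b$ and $0$. Its first successor has reward $x+1-b-\gamma^2b$ and returns to the shaped state.

Assign the value $\gamma b-t_-/\gamma$ to the shaped state. The first successor then has value $t_+-b>0$. By (3), the Bellman equation at the shaped state holds, since

$$\frac{\gamma(t_+-b)b}{t_+}=\gamma b-\frac{t_-}{\gamma}=\frac{\sqrt x}{\gamma}+\frac{x-1}2-\frac{x+1}{2\gamma}.$$

By uniqueness of the fixed point, this is its optimal value.

Take one copy for each $x_i$, and add a state moving uniformly to the $n$ shaped states. Its value is $\frac1n\sum_i\sqrt{x_i}$ plus a known affine function of the $x_i$. One threshold comparison therefore solves the problem of Lemma 4 with $J=(1,\sqrt{1+2\gamma})$.

To express this comparison as Optimal Action, offer a choice between the averaging state and an absorbing state whose value is the threshold. The instance has $O(n)$ states, and we conclude as in Theorem 2. ∎

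### Proof of Corollary 1

Suppose the shape is flat, and let $L$ be the input length. By (4), $V^\star$ solves a linear system of polynomial encoding length over the fixed field $\mathbb F$. Taking field norms shows that two distinct action values at a nominal state differ by at least $2^{-L^{O(1)}}$.

Approximate the data in (4) by rational rewards and distributions. Since $(1-\gamma)^{-1}$ and the rewards are at most $2^{O(L)}$, polynomially many bits suffice to move the fixed point by less than a quarter of this gap. Discounted turn-based stochastic games with rational data and a discount factor in binary are solvable in polynomial time (OpenAI, 2026; see also Fearnley, 2026). An action that is greedy for the resulting value is optimal.

Suppose the shape is curved. Given a circuit computing an integer $z$, form a circuit with $N$ nodes computing $2z-1$. Its output has absolute value at least $1$, and all its values are bounded by $B=2^{2^N}$. Apply Lemma 5 with the single input $1$ and $M=2N+O(1)$. This gives, in polynomial time, an instance whose optimal action reveals whether $z>0$. ∎

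### Proof of Corollary 2

The system $y_i^2\le x_i$ for all $i$, together with $\sum_iy_i\ge n\theta$, is feasible exactly when $\frac1n\sum_i\sqrt{x_i}\ge\theta$. Each quadratic constraint is equivalent both to

$$\|(2y_i,\,x_i-1)\|_2\le x_i+1\qquad\text{and to}\qquad\begin{pmatrix}1&y_i\\y_i&x_i\end{pmatrix}\succeq0.$$

Lemma 4 therefore applies to both feasibility problems. Finally, the instances of Theorem 3 are Shapley games in which the minimizer's two actions are the two kernels. ∎
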